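\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Safe Image-Based Satellite Inspection with Switching Features:\\
The Maximal Initial Set and Sharp Small-Noise Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers a deputy spacecraft that uses camera bearings to reach an inspection goal while staying in a spherical shell around a chief satellite. Ogri et al.\ state a local boundedness and safety guarantee for this task under excitation and dwell-time conditions. Both conditions are removed here. The model has Clohessy--Wiltshire dynamics with mean motion $n$, outer radius $r_{\max}$, and an acceleration limit of at least $100n^2r_{\max}$. At least one of finitely many features must be visible at each time, and a feature of known position must be in view during an initial interval. Otherwise, switching is arbitrary and feature positions may be unknown.

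With exact bearings and no disturbance, one controller safely reaches the goal in finite time, without a velocity sensor, from every state from which safety is possible with full information. On any compact set of such states, for sufficiently small bounds $\eps>0$ on the bearing error and $d$ on the disturbance, a second controller is safe and has ultimate error $O(\sqrt\eps+\min\{d,\nu^{2/3}\})$, where $\nu\le\infty$ bounds the velocity error. When all feature positions are known, $\nu>0$, and $\eps,d$ are small and positive, the best ultimate error in the worst case over visibility and errors is determined for every goal, up to constant factors.
\end{abstract}

\section{Introduction}
A monocular camera tells an inspecting spacecraft the direction of a feature, but not its distance. Under the Clohessy--Wiltshire (CW) equations \cite{CW}, the range to a point target cannot be recovered during free flight. The maneuvers that make it observable are studied in \cite{WG,GF}. Inspection asks for more than observability: the deputy must also avoid the chief, respect its thrust limit, and stay near a viewpoint while features appear and disappear.

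The closest work is that of Ogri, Qureshi, Bell, Makumi, Volle, and Kamalapurkar \cite{Ogri}, who combine a switched distance observer (cf.\ \cite{Parikh}) with a barrier-based controller. Their main result \cite[Theorem~3]{Ogri} asserts safety and uniform boundedness for initial conditions in a ball. It uses exact bearings and velocity, several simultaneously visible features, and known offsets between the goal and the features. It also requires gain conditions, a minimum dwell time, and an excitation assumption which, as the authors note, cannot be ensured in advance. No thrust limit is enforced, and the ultimate bound does not vanish even though the data are exact.

Safety under estimation error is treated for general systems in \cite{AP} and, with input bounds, in \cite{vW}. These methods take as given an estimator with a known error bound. For a monocular camera, the existence of such a bound depends on the motion that the controller produces.

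Using the input to create observability is a classical idea. Coron \cite{Coron} and Shim and Teel \cite{ST} use time-varying feedback for this purpose, the latter to obtain semiglobal practical stabilization. Control templates \cite{Andrieu} give exponential stabilization when the system is observable at the target. Related mechanisms are signal injection \cite{Combes} and circumnavigation \cite{Deghat}, and \cite{SBC} shows that loss of observability at rest can rule out asymptotic stabilization. The probing input below belongs to this family. The cited stabilization theorems, however, concern a fixed output map, and they do not identify the best accuracy attainable with noise.

This paper strengthens the guarantee of \cite{Ogri} by means of a different observer and controller. Under Assumptions~\ref{as:thrust}--\ref{as:noise} below (sufficient thrust, one visible feature, a known feature at the start, and bounded errors), it makes three contributions. First, for small errors, safety and regulation are achieved from any compact subset of the full-information viability kernel, with no excitation or dwell-time hypothesis (Theorem~\ref{thm:main}). No controller is safe outside this kernel. Second, with exact data the goal is reached in finite time from the whole kernel (Corollary~\ref{cor:exact}). Third, for known feature positions and small errors, matching upper and lower bounds give the order of the optimal worst-case ultimate error at every goal (Theorem~\ref{thm:opt}). There are three regimes, according to whether some line of sight from the goal is along-track or cross-track. To our knowledge, neither the initial set nor the optimal order was previously characterized for this problem.

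\section{Problem Formulation}
\subsection{Relative Dynamics}
Let $p\in\R^3$ be the position of the deputy in Hill's frame, whose radial, along-track, and cross-track unit vectors are $e_1,e_2,e_3$. Time is measured in units of $1/n$ and length in units of $r_{\max}$. The CW equations become
\begin{equation}\label{eq:cw}
\cL p=u+w,\qquad \cL q:=\ddot q-G\dot q-Kq,
\end{equation}
where $K=\operatorname{diag}(3,0,-1)$, $Gv=(2v_2,-2v_1,0)$, $u$ is the thrust acceleration, and $w$ is a disturbance. Thus $\|K\|=3$ and $\|G\|=2$. The state is $x=(p,\dot p)$. Curves have locally absolutely continuous first derivatives, and bounds on accelerations hold almost everywhere. The constraints are
\begin{equation}\label{eq:safe}
p(t)\in\Omega:=\{p: r_{\min}<|p|<1\},\qquad |u(t)|\le a\qquad(t\ge0),
\end{equation}
where $0<r_{\min}<1$ and $|\cdot|$ is the Euclidean norm.

\begin{assumption}\label{as:thrust}
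The thrust limit satisfies $a\ge100$.
\end{assumption}
\begin{remark}
The values $a_{\max}=0.1\,\mathrm{m/s^2}$, $n=0.001027\,\mathrm{s^{-1}}$, and $r_{\max}=800\,\mathrm m$ used in \cite{Ogri} correspond to $a\approx118$.
\end{remark}

\subsection{Measurement Model}
The chief carries identifiable features $i\in\cN=\{1,\dots,N\}$ at points $h_i$ fixed in Hill's frame, with $|h_i|<r_{\min}$. A feature is \emph{surveyed} if $h_i$ is known. Let $\cS(t)\subseteq\cN$ be the set of features that are illuminated and in the field of view. All signals are measurable.

\begin{assumption}\label{as:vis}
The set $\cS(t)$ is nonempty for all $t\ge0$. For a known $\tau_0>0$, it contains some surveyed feature at each $t\in[0,\tau_0]$.
\end{assumption}
\begin{assumption}\label{as:noise}
The deputy observes $\cS(t)$, a unit vector $b_i(t)$ for each $i\in\cS(t)$, and a vector $v_m(t)$. For known $\eps,d\ge0$ and $\nu\in[0,\infty]$, at all times,
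\[
\Big|b_i-\frac{p-h_i}{|p-h_i|}\Big|\le\eps,\qquad |w|\le d,\qquad |v_m-\dot p|\le\nu .
\]
\end{assumption}
\begin{remark}
The value $\nu=\infty$ means that there is no velocity sensor. Visibility and errors may depend on the trajectory, and $\cS$ may switch infinitely often in finite time. The setting of \cite{Ogri} corresponds to $\eps=d=\nu=0$ with every feature surveyed.
\end{remark}

\subsection{Control Objective}
The objective is to regulate $p$ to a known goal $g\in\Omega$ subject to \eqref{eq:safe}. Accuracy is expressed through
\[
\Delta:=\sqrt\eps+\min\{d,\nu^{2/3}\}.
\]
\begin{definition}
The viability kernel $\cV$ (cf.\ \cite{Aubin}) is the set of initial states of curves $q:[0,\infty)\to\Omega$ with $|\cL q|\le a$.
\end{definition}
If $x(0)\notin\cV$ and $w=0$, then no input satisfies \eqref{eq:safe}. If thrust is unrestricted, as in \cite{Ogri}, braking along a straight line shows that any compact subset of $\Omega\times\R^3$ lies in $\cV$ for large $a$.

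\section{Observer Update Laws}\label{sec:obs}
Fix $\alpha\in(0,1]$ and $0<T\le\min\{1,\tau_0\}$. On the window $I_k=[kT,(k+1)T]$, the thrust has the form
\begin{equation}\label{eq:input}
u(t)=u_k+\alpha\zeta(t/T),\qquad \zeta(s):=(\cos2\pi s,\sin2\pi s,0),
\end{equation}
where the constant $u_k$ is designed in Section~\ref{sec:control}.

Let $\cF$ be the space of $\R^3$-valued functions with components in $\operatorname{span}\{1,t,\cos t,\sin t\}$. It is the solution space of $f^{(4)}+\ddot f=0$, and it contains the constants and all solutions of $\cL f=0$. A known displacement $m_k$ is defined on $I_k$ as follows. If $d\le T^2$, it solves $\cL m_k=u$ with zero state at $kT$. Otherwise, $m_k(t)=\int_{kT}^tv_m$, and $\dot m_k$ means $v_m$.

At the end of $I_k$, let $i_k$ be a feature that was visible for the longest total time in $I_k$, chosen among the surveyed features if $k=0$. By Assumption~\ref{as:vis}, the set $E_k=\{t\in I_k:i_k\in\cS(t)\}$ has measure at least $T/N$. The relative position $r_k:=p-h_{i_k}$ is estimated on $I_k$ by
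\begin{equation}\label{eq:ls}
\hat r_k=\hat f+m_k,\qquad
\hat f=\operatorname*{arg\,min}_{f\in\cF}\int_{E_k}|b_{i_k}\times(f+m_k)|^2\,dt .
\end{equation}
This is a linear regression in twelve unknowns, of the pseudolinear type used in bearings-only tracking \cite{LG}.

The observer stores feature positions $\hat h_i$, beginning with $\hat h_i=h_i$ for the surveyed features. If $i_k$ has no stored position, which requires $k\ge1$, the value
\begin{equation}\label{eq:map}
\hat h_{i_k}=\hat p_k-\hat r_k(kT)
\end{equation}
is stored and never changed. The state estimate at time $(k+1)T$ is
\begin{equation}\label{eq:est}
\hat p_{k+1}=\hat h_{i_k}+\hat r_k((k+1)T),\qquad
\hat v_{k+1}=\dot{\hat r}_k((k+1)T).
\end{equation}

\section{Observer Error Analysis}
The analysis starts from a standard qualitative form of the Remez inequality.

\begin{lemma}\label{lem:remez}
Let $\Psi$ be an injective linear map from a finite-dimensional normed space into the vector-valued real-analytic functions on $\R$. There is $c>0$ such that $\int_E|\Psi\phi|^2\ge c^2\|\phi\|^2$ for all $\phi$ and all $E\subseteq[0,1]$ of measure at least $1/N$.
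\end{lemma}
\begin{proof}
Otherwise there are unit vectors $\phi_j\to\phi$ and such sets $E_j$ with $\int_{E_j}|\Psi\phi_j|^2\to0$. Uniform convergence on $[0,1]$ gives $\int_{E_j}|\Psi\phi|^2\to0$. Since $\Psi\phi$ has finitely many zeros in $[0,1]$, for some $\eta>0$ the set where $|\Psi\phi|\le\eta$ has measure at most $1/(2N)$. Hence $\int_{E_j}|\Psi\phi|^2\ge\eta^2/(2N)$, a contradiction.
\end{proof}

Call $I_k$ \emph{regular} if \eqref{eq:safe}, \eqref{eq:input}, and $|\dot p|\le a$ hold on it. The next theorem shows that the rotating thrust excites the regression on every regular window, whatever the visibility pattern.

\begin{theorem}\label{thm:obs}
Under Assumptions~\ref{as:thrust}--\ref{as:noise}, there are $T_1,d_1,C_1>0$, depending only on $a,\alpha,N$, with the following property. If $T\le T_1$, $d\le d_1$, $\Delta\le T^2$, and $I_k$ is regular, then \eqref{eq:ls} has a unique minimizer, and
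\begin{equation}\label{eq:obserr}
|\hat r_k-r_k|+T|\dot{\hat r}_k-\dot r_k|\le C_1T^2\quad\text{on }I_k.
\end{equation}
\end{theorem}
\begin{proof}
Take $d_1\le1$. All constants in this proof depend only on $a,\alpha,N$. Write $r=r_k$, $b=b_{i_k}$, $s=(t-kT)/T$, and
\[
\|\phi\|_E^2=\frac1T\int_{E_k}|\phi|^2dt,\qquad
|f|_T=\sum_{j=0}^3T^j|f^{(j)}(kT)|\quad(f\in\cF).
\]

\emph{Step 1: Expansions.} For $f\in\cF$, the function $\ddot f$ is a sinusoid of unit frequency, so $|f^{(6)}|=|\ddot f|\le T^{-2}|f|_T$ on $I_k$. Consequently,
\begin{equation}\label{eq:f}
|f|\le3|f|_T,\qquad T|\dot f|\le2|f|_T,\qquad |f(t)-F(s)|\le T^4|f|_T,
\end{equation}
where $F(s)=\sum_{j=0}^5T^jf^{(j)}(kT)s^j/j!$. The sum of the norms of the coefficients of $F$ lies between $|f|_T/6$ and $2|f|_T$.

On a regular window, $\dot p$ and $\ddot p$ are bounded, so $Kp+G\dot p$ varies by $O(T)$. Thus $\ddot r$ equals a constant plus $\alpha\zeta(s)+O(T+d)$. Two integrations give
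\[
r=Q(s)-\frac{\alpha T^2}{4\pi^2}\zeta(s)+O\big((T+d)T^2\big),
\]
with $Q$ a polynomial of degree at most two. Since $|r|\le2$, this and \eqref{eq:f} yield
\begin{equation}\label{eq:cross}
r\times f=-\frac{\alpha T^2}{4\pi^2}\,(P+\zeta\times F)+O\big((T+d)T^2|f|_T\big),
\end{equation}
where $P=-4\pi^2(\alpha T^2)^{-1}Q\times F$ has degree at most seven.

\emph{Step 2: Excitation.} We have
\[
\zeta\times F=(F_3\sin2\pi s,\ -F_3\cos2\pi s,\ F_2\cos2\pi s-F_1\sin2\pi s),
\]
and $1,\cos2\pi s,\sin2\pi s$ are linearly independent over the polynomials. Hence $(P,F)\mapsto P+\zeta\times F$ is injective on all pairs of vector polynomials of degrees at most seven and five. Lemma~\ref{lem:remez} gives $\|P+\zeta\times F\|_E\ge c|f|_T$, regardless of $P$. By \eqref{eq:cross}, $\|r\times f\|_E\ge c'T^2|f|_T$ for small $T$ and $d$. Moreover, $|b\times f|\ge\frac12|r\times f|-\eps|f|$ on $E_k$, and $\eps\le T^4$. After reducing $T_1$,
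\begin{equation}\label{eq:excite}
\|b\times f\|_E\ge c''T^2|f|_T\qquad\text{for all }f\in\cF.
\end{equation}
In particular, the minimizer is unique.

\emph{Step 3: Error bound.} If $d\le T^2$, let $\delta$ solve $\cL\delta=w$ with zero state at $kT$. Otherwise $\nu\le T^3$, and we set $\delta=\int_{kT}^t(\dot p-v_m)$. In both cases,
\[
r=f^*+m_k+\delta,\qquad f^*\in\cF,\qquad |\delta|+T|\dot\delta|\le CT^4 .
\]
The residual of $f^*$ is $\|b\times(r-\delta)\|_E\le2\eps+CT^4=O(T^4)$, and that of $\hat f$ is no larger. So $\|b\times(\hat f-f^*)\|_E=O(T^4)$, and \eqref{eq:excite} gives $|\hat f-f^*|_T=O(T^2)$. Since $\hat r_k-r=\hat f-f^*-\delta$, the bound \eqref{eq:obserr} follows from \eqref{eq:f}.
\end{proof}

\section{Localization Without Dwell-Time Conditions}
Because stored positions are reused, error accumulates only when a feature is selected for the first time.

\begin{corollary}\label{cor:map}
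Let the hypotheses of Theorem~\ref{thm:obs} hold on $I_0,\dots,I_{k-1}$, where $k\ge1$, and put $C_2=2NC_1$. Then
\begin{equation}\label{eq:loc}
|\hat p_k-p(kT)|\le C_2T^2,\qquad|\hat v_k-\dot p(kT)|\le C_2T,\qquad|\hat h_i-h_i|\le C_2T^2
\end{equation}
for every position $\hat h_i$ stored by time $kT$.
\end{corollary}
\begin{proof}
Let $M_j$ be the largest error among the positions stored by time $jT$, so that $M_1=0$. By \eqref{eq:est} and \eqref{eq:obserr}, $|\hat p_j-p(jT)|\le M_j+C_1T^2$. A new entry \eqref{eq:map} therefore has error at most $M_j+2C_1T^2$. At most $N-1$ entries are ever added, so $M_k\le2(N-1)C_1T^2$. This proves both position bounds. The velocity bound is contained in \eqref{eq:obserr}.
\end{proof}
\begin{remark}
The point $p(0)$ is estimated by $h_{i_0}+\hat r_0(0)$. Hence, at the sampling times and for stored features, the three distances $|p-h_i|$, $|p-p(0)|$, and $|p(0)-h_i|$ estimated in \cite{Ogri} are known to within $O(T^2)$.
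\end{remark}

The next section designs $u_k$ so that every window is regular.

\section{Safe Control Design under Thrust Constraints}\label{sec:control}
\subsection{Reference Trajectories with Strict Margins}
The following speed bound adapts Landau's inequality \cite{Landau}.

\begin{lemma}\label{lem:speed}
Let $a\ge100$, $|q_0|\le1$, and $0<L\le1$. If $|q-q_0|\le L$ and $|\cL q|\le a$ on $[t_1,\infty)$, then $|\dot q|\le\frac52\sqrt{aL}\le a/4$ there.
\end{lemma}
\begin{proof}
Integrating $\ddot q=G\dot q+Kq+\cL q$ gives $|\dot q(s)-\dot q(t)|\le4L+(a+6)(s-t)$ for $s\ge t\ge t_1$. Averaging over $s\in[t,t+\tau]$ gives $|\dot q(t)|\le2L/\tau+4L+(a+6)\tau/2$. For $\tau=2\sqrt{L/(a+6)}$, the right side is $4L+2\sqrt{(a+6)L}\le\frac52\sqrt{aL}$.
\end{proof}

A viable curve may use full thrust at all times and may approach $\partial\Omega$, which leaves no room for probing. The next lemma shows that room can always be recovered.

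\begin{lemma}\label{lem:ref}
Let $a\ge100$, let $\cX_0\subset\cV$ be compact, and let $g\in\Omega$. There are $\mu\in(0,1]$ and $t_f<\infty$ such that every $x$ within distance $\mu$ of $\cX_0$ is the initial state of a curve $q_x$ on $[0,\infty)$ with
\begin{equation}\label{eq:margin}
|\cL q_x|\le a-\mu,\qquad\operatorname{dist}(q_x,\R^3\setminus\Omega)\ge\mu,\qquad q_x(t)=g\ \text{ for }t\ge t_f.
\end{equation}
In particular, $\cV$ is open.
\end{lemma}
\begin{proof}
Put $\vartheta(s)=3s^2-2s^3$. For a smooth path $\Gamma$ on $[0,1]$, the \emph{slow transfer} $q(t)=\Gamma(\vartheta(t/\tau))$ starts and ends at rest and satisfies $|\cL q|\le3\max|\Gamma|+O(1/\tau)$ as $\tau\to\infty$. Fix $x\in\cV$ and a viable curve $y$ starting from $x$. By Lemma~\ref{lem:speed}, $|\dot y|\le a/4$.

\emph{Step 1: Creating spare thrust.} We construct a curve $z$ from $x$ with $|\cL z|\le0.9a$, which is allowed to leave $\Omega$. First, $z$ brakes to rest along a line with deceleration $a/4$. When its speed is $\sigma a/4$, it has traveled at most $(1-\sigma^2)a/8$, so
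\[
|\cL z|\le\frac a4+\frac{\sigma a}2+3+\frac{3(1-\sigma^2)a}8\le\frac{19a}{24}+3<0.9a .
\]
Next, $z$ makes a slow transfer along a segment to the origin, which is possible because $3(1+a/8)<0.9a$. Call the arrival time $\tau-1$. Finally, let $z(t)=\vartheta(t-\tau+1)y(\tau)$ on $[\tau-1,\tau]$, where $|\cL z|\le12$.

Since $y([0,\tau])$ is a compact subset of $\Omega$, the curve $q=(1-\theta)y+\theta z$ stays in $\Omega$ on $[0,\tau]$ for some small $\theta\in(0,1)$. It starts from $x$, satisfies $|\cL q|\le a-\theta a/10$, and ends in the state $(y(\tau),(1-\theta)\dot y(\tau))$.

\emph{Step 2: Stopping.} We now slow down along the path of $y$, by time scaling as in \cite{Hollerbach}. Continue with $q=y\circ\varphi$, where $\varphi(\tau)=\tau$ and $\dot\varphi=\sigma:=1-\theta-\theta(t-\tau)$, until $\sigma=0$. With the terms in $y$ evaluated at $\varphi(t)$,
\[
\cL q=\sigma^2\cL y-\sigma(1-\sigma)G\dot y-(1-\sigma^2)Ky-\theta\dot y .
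\]
Since $\sigma(1-\sigma)\le(1-\sigma^2)/2$ and $1-\sigma^2\ge\theta$,
\[
|\cL q|\le\sigma^2a+(1-\sigma^2)\Big(\frac a4+3\Big)+\frac{\theta a}4\le a-\frac{\theta a}4 .
\]
Thus $q$ comes to rest in $\Omega$. As $\Omega$ is open and connected, a slow transfer within $\Omega$ with $|\cL q|\le4$ takes $q$ to $g$. It remains there with $|\cL q|=|Kg|\le3$. This proves \eqref{eq:margin} for the single state $x$, with some positive margin.

\emph{Step 3: Uniformity.} For $x'$ near $x$, add to $q$ the cubic on $[0,1]$ with initial state $x'-x$ and terminal state zero, extended by zero. For all $x'$ in a small open ball, at least half the margin remains. Finitely many such balls cover $\cX_0$, and hence a neighborhood of $\cX_0$. Choose $\mu$ small enough for this cover, and let $t_f$ be the largest of the arrival times.
\end{proof}

\subsection{Feedback Control Policy}
Given $\cX_0$ and $g$, take $\mu$ from Lemma~\ref{lem:ref} and set $\alpha=\mu/2$. This fixes $C_2$. Then set
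\begin{equation}\label{eq:gains}
\beta=\frac\mu{10},\qquad\gamma=\frac{\beta}{6C_2+4a}<1 .
\end{equation}
On the first window, use $u_0=0$. At time $T$, select the reference $q(t)=q_{(\hat p_1,\hat v_1)}(t-T)$. For $k\ge1$, use
\begin{equation}\label{eq:law}
u_k=\frac1T\int_{I_k}\cL q\,dt+\phi_k,\qquad
\phi_k=-\frac{\gamma^2}{T^2}\big(\hat p_k-q(kT)\big)-\frac{2\gamma}T\big(\hat v_k-\dot q(kT)\big).
\end{equation}

\section{Analysis of the Closed-Loop System}
The following theorem is the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:thrust}--\ref{as:noise} hold, let $\cX_0\subset\cV$ be compact, and let $g\in\Omega$. There are $T_0,d_0,C,t_f>0$, depending only on $\cX_0,g,a,r_{\min},N,\tau_0$, such that if
\[
0<T\le T_0,\qquad d\le d_0,\qquad\Delta\le T^2,
\]
then every trajectory of \eqref{eq:cw} starting in $\cX_0$, under the observer of Section~\ref{sec:obs} and the policy \eqref{eq:input}, \eqref{eq:law}, has the following properties.
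\begin{enumerate}
\item[(i)] The constraints \eqref{eq:safe} and the bound $|\dot p|\le a$ hold for all $t\ge0$.
\item[(ii)] The estimation bounds \eqref{eq:loc} hold for all $k\ge1$.
\item[(iii)] $|p(t)-g|\le CT^2$ and $|\dot p(t)|\le CT$ for all $t\ge t_f+T$.
\end{enumerate}
In particular, if $d\le d_0$ and $0<\Delta\le T_0^2$, the choice $T=\sqrt\Delta$ gives the ultimate bound $C\Delta$.
\end{theorem}
\begin{proof}
Start with $T_0=\min\{1,\tau_0,T_1\}$ and $d_0=\min\{d_1,\beta/4\}$. The value $T_0$ will be reduced, independently of $k$. The constants in \eqref{eq:gains} are already fixed, and $C$ may depend on them.

By Lemmas~\ref{lem:speed} and~\ref{lem:ref}, $|\dot p(0)|\le a/4$ and $p(0)$ is at distance at least $\mu$ from $\R^3\setminus\Omega$. The state changes by $O(T)$ on $I_0$, so $I_0$ is regular for small $T_0$. By Corollary~\ref{cor:map}, $(\hat p_1,\hat v_1)$ is within $O(T)$, and hence within $\mu$, of $\cX_0$. Thus $q$ is defined, and $|\dot q|\le a/4$.

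Let $\tilde p=p-q$ and
\[
\xi_k=\frac{\gamma^2}{T^2}\tilde p(kT),\qquad\eta_k=\xi_k+\frac\gamma T\dot{\tilde p}(kT).
\]
We prove by induction on $k\ge1$ that $I_0,\dots,I_{k-1}$ are regular and
\begin{equation}\label{eq:box}
|\xi_k|\le2\beta,\qquad|\eta_k|\le\beta .
\end{equation}
For $k=1$, the reference starts at the estimate, so \eqref{eq:loc} gives $|\xi_1|,|\eta_1|\le2\gamma C_2\le\beta$.

Assume the claim for $k$. By Corollary~\ref{cor:map},
\[
\phi_k=\xi_k-2\eta_k+\iota_k,\qquad|\iota_k|\le3\gamma C_2\le\beta/2 .
\]
Hence $|\phi_k|\le5\beta=\mu/2$, and $|u|\le(a-\mu)+\mu/2+\alpha=a$ on $I_k$. It follows that $|\cL\tilde p|\le2a+d$ on $I_k$. With \eqref{eq:box}, Gr\"onwall's inequality and one further integration give
\begin{equation}\label{eq:track}
|\dot{\tilde p}|\le CT,\qquad|\tilde p|\le CT^2\qquad\text{on }I_k,
\end{equation}
with $C$ independent of $k$ and $T$. For small $T_0$, \eqref{eq:margin} and \eqref{eq:track} show that $I_k$ is regular, and that $\rho:=K\tilde p+G\dot{\tilde p}+w$ satisfies $|\rho|\le\beta/2$ on $I_k$.

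Now $\ddot{\tilde p}=(u-\cL q)+\rho$. The term $u-\cL q$ is bounded by $2a$, and its mean over $I_k$ is $\phi_k$ because $\zeta$ has mean zero. Let $\bar\rho_k$ be the mean of $\rho$. Then
\[
\dot{\tilde p}((k+1)T)=\dot{\tilde p}(kT)+T(\phi_k+\bar\rho_k),\qquad
|\tilde p((k+1)T)-\tilde p(kT)-T\dot{\tilde p}(kT)|\le2aT^2 .
\]
In the scaled variables, for some $\varsigma_k$ with $|\varsigma_k|\le2a\gamma$,
\begin{align*}
\xi_{k+1}&=(1-\gamma)\xi_k+\gamma(\eta_k+\varsigma_k),\\
\eta_{k+1}&=(1-\gamma)\eta_k+\gamma(\iota_k+\varsigma_k+\bar\rho_k).
\end{align*}
By \eqref{eq:gains}, $|\iota_k|+|\varsigma_k|\le\beta/2$. Therefore \eqref{eq:box} holds for $k+1$, which completes the induction.

Every window is regular, which is (i). Corollary~\ref{cor:map} gives (ii). Finally, \eqref{eq:track} gives (iii), since $q=g$ from time $t_f+T$ onward.
\end{proof}

With exact data, neither compactness nor a residual error is needed.

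\begin{corollary}\label{cor:exact}
Let Assumptions~\ref{as:thrust}--\ref{as:noise} hold with $\eps=d=0$, and let $g\in\Omega$. There is a nonanticipative controller, not using $v_m$, that satisfies \eqref{eq:safe} and brings the deputy to permanent rest at $g$ in finite time from every $x(0)\in\cV$. From $x(0)\notin\cV$, no controller satisfies \eqref{eq:safe}.
\end{corollary}
\begin{proof}
Begin with $u=\cL\zeta$, where $\zeta=\zeta(t)$, so that $|u|\le4\pi^2+4\pi+3<a$. Since $\cV$ is open, we can assign to each $x\in\cV$ a time $\tau(x)>0$ up to which the resulting trajectory from $x$ stays in $\cV$.

Let $0<t\le\tau(x(0))$. Some surveyed feature $i$ is visible on a set $E\subseteq[0,t]$ of positive measure, and $p-h_i=f^*+\zeta$ with $f^*\in\cF$. Suppose that $f\in\cF$ satisfies $b_i\times(f+\zeta)=0$ on $E$, and put $D=f-f^*$. Then $(f^*+\zeta)\times D$ vanishes on $E$, and so everywhere by analyticity. Expand it in exponentials $e^{\mathrm i\omega t}$ with polynomial coefficients. The term $f^*\times D$ contains only frequencies $|\omega|\le2$. The part with $|\omega-2\pi|\le1$ is $\frac12e^{2\pi\mathrm it}(e_1-\mathrm ie_2)\times D$, which must therefore vanish. Since $D$ is real, $D=0$.

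Thus the data on every such interval $[0,t]$ determine $f^*$, and with it $x(0)$. The controller can therefore switch at time $\tau(x(0))$ without anticipation. It then applies $u=\cL q$, where $q$ is a reference given by Lemma~\ref{lem:ref} from the current state. The last assertion is the definition of $\cV$.
\end{proof}

\section{Optimality of the Ultimate Bound}
Fix the features, the goal, and a nonempty compact set $\cX_0\subset\cV$. A controller is a nonanticipative map from measurements to thrust. It is \emph{safe} if, for all $x(0)\in\cX_0$ and all signals allowed by Assumptions~\ref{as:vis} and~\ref{as:noise}, closed-loop solutions exist on $[0,\infty)$ and satisfy \eqref{eq:safe}. Define
\[
\cE=\inf_{\text{safe controllers}}\ \sup_{\text{closed-loop solutions}}\ \limsup_{t\to\infty}|p(t)-g|
\]
and
\[
\Lambda=\begin{cases}
\infty,&\text{if some }g-h_i\text{ is parallel to }e_2\quad\text{(along-track case)},\\
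d+\nu,&\text{if none is, but some }g-h_i\text{ is parallel to }e_3\quad\text{(cross-track case)},\\
d,&\text{otherwise}\quad\text{(generic case)}.
\end{cases}
\]

\begin{theorem}\label{thm:opt}
Under Assumptions~\ref{as:thrust}--\ref{as:noise}, with all features surveyed, there are $c,C,\delta_*>0$, independent of $\eps,d,\nu$, such that
\begin{equation}\label{eq:opt}
c\min\{\Delta,\eps+\Lambda\}\le\cE\le C\min\{\Delta,\eps+\Lambda\}
\end{equation}
for all $\eps,d\in(0,\delta_*]$ and $\nu\in(0,\infty]$. The lower bound also holds when only some features are surveyed. In particular, the bound $C\Delta$ of Theorem~\ref{thm:main} has the optimal order in the along-track case, and at every goal when $d\ge\sqrt\eps$.
\end{theorem}
\begin{proof}
Take $\delta_*\le1$, and write $R_i=|g-h_i|$ and $\ell_i=(g-h_i)/R_i$.

\emph{Lower bound.} We use the two-point indistinguishability argument of optimal recovery \cite{MR}. Fix a safe controller and a feature $i$, and drop the index from $h_i,R_i,\ell_i$. Let $p$ be a solution with no errors or disturbance, in which $\cS=\cN$ up to time $\tau_0$ and $\cS=\{i\}$ afterwards.

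Let $0<L\le R/6$. To show that the controller has worst-case ultimate error at least $L$, we may assume that $|p-g|\le L$ on some interval $[t_1,\infty)$ with $t_1>\tau_0$, since otherwise $p$ itself is a witness. Lemma~\ref{lem:speed} gives $|\dot p|\le\frac52\sqrt{aL}$ there. It suffices to find a curve $\psi$, zero up to $t_1$, such that
\begin{equation}\label{eq:psi}
|\cL\psi|\le d,\qquad|\dot\psi|\le\nu,\qquad\limsup_{t\to\infty}|\psi|\ge2L,
\end{equation}
and such that the unit vectors along $p-h$ and $p+\psi-h$ differ by at most $\eps$. Indeed, $p+\psi$ is then a closed-loop solution with disturbance $\cL\psi$ and with the same measurements and thrust as $p$. Its ultimate error is at least $L$.

Let $\lambda(t)=\vartheta((t-t_1)/\tau)$ on $[t_1,t_1+\tau]$, with $\lambda=0$ before and $\lambda=1$ after. Below, $o(1)$ is uniform in $t$ as $\tau\to\infty$, and $\tau$ is taken large.

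(a) \emph{Dilation.} Take $\psi=(3L/R)\lambda(p-h)$. The bearing is unchanged, and eventually $|\psi|\ge5L/2$. Since $\cL(p-h)=u+Kh$,
\[
|\cL\psi|\le\frac{3L}R(a+3)+o(1),\qquad|\dot\psi|\le\frac{15L}{2R}\sqrt{aL}+o(1).
\]
So $L=\frac R6\min\{d/a,(\nu^2/(aR))^{1/3}\}$ is a lower bound.

(b) \emph{Along-track shift.} Take $\psi=2L\lambda e_2$. As $Ke_2=0$, both $\cL\psi$ and $\dot\psi$ are $o(1)$. The bearing changes by at most $2|\psi|/|p-h|\le5L/R$. So $L=R\eps/6$ is a lower bound.

(c) \emph{Line-of-sight shift.} Let $\psi$ be parallel to $\ell$, with $|\psi|\le2L$. After $t_1$, the vectors $p-h$ and $p+\psi-h$ have the same component orthogonal to $\ell$, of length at most $L$. Their components along $\ell$ are at least $R/2$ and differ by at most $2L$. The angle between them is therefore at most $8L^2/R^2$, which is below $\eps$ if $L\le R\sqrt\eps/6$.

For $\psi=2L\lambda\ell$, we have $|\cL\psi|\le2L|K\ell|+o(1)$ and $\dot\psi=o(1)$. This gives the lower bound $\min\{R\sqrt\eps/6,d/7\}$ in general, and $R\sqrt\eps/6$ if $\ell=\pm e_2$. If $\ell=\pm e_3$, we may also take $\psi=2L\lambda(\cos t)\ell$. Then $\cL\psi=o(1)$ and $|\dot\psi|\le2L+o(1)$, which gives the lower bound $\min\{R\sqrt\eps/6,\nu/3\}$.

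Choosing $i$ as in the definition of $\Lambda$ and combining (a)--(c),
\[
\cE\ge c\big(\min\{d,\nu^{2/3}\}+\eps+\min\{\sqrt\eps,\Lambda\}\big).
\]
The sum is at least $\Delta$ if $\Lambda\ge\sqrt\eps$, and at least $\eps+\Lambda$ otherwise. This proves the lower bound. The last assertion of the theorem follows because $\Lambda\ge\max\{\sqrt\eps,d\}\ge\Delta/2$ in the cases named there.

\emph{Upper bound.} Theorem~\ref{thm:main} gives $\cE\le C\Delta$ for small $\delta_*$. It remains to treat $\eps+\Lambda<\Delta\le2\sqrt{\delta_*}$, which excludes the along-track case. We show that the rotating thrust can then be switched off near the goal.

On the six-dimensional solution space of $\cL f=0$, define $\Psi_if=(\ell_i\times f,\dot f)$ in the cross-track case and $\Psi_if=\ell_i\times f$ in the generic case. We claim that each $\Psi_i$ is injective. In the cross-track case, $\dot f=0$ forces $Kf=0$, so $f$ is a constant multiple of $e_2$. Then $\ell_i\times f=0$ gives $f=0$.

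In the generic case, $\Psi_if=0$ means that $f=\kappa(t)\ell_i$ with $\kappa\in\operatorname{span}\{1,t,\cos t,\sin t\}$. With $\ell_i=(l_1,l_2,l_3)$, the equation $\cL f=0$ reads
\[
l_1(\ddot\kappa-3\kappa)=2l_2\dot\kappa,\qquad l_2\ddot\kappa=-2l_1\dot\kappa,\qquad l_3(\ddot\kappa+\kappa)=0 .
\]
The affine and sinusoidal parts of $\kappa$ satisfy these equations separately. A nonzero sinusoidal part forces $l_1=l_2=0$ by the second equation. A nonzero affine part forces $l_3=0$ and $l_1\dot\kappa=0$, and the first equation multiplied by $l_1$ then gives $l_1=0$. Both outcomes are excluded, which proves the claim.

Lemma~\ref{lem:remez} now applies to each $\Psi_i$ and, by time invariance, on each time window of unit length. Choose $\chi>0$ such that the closed ball of radius $\chi$ about $g$ lies in $\Omega$. If $|p-g|\le\chi$ and $\eps\le\chi$, then $|b_i-\ell_i|\le\chi+2\chi/R_i$. So for small $\chi$, the bound of Lemma~\ref{lem:remez} persists, with half its constant, when $\ell_i$ is replaced by $b_i(t)$.

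Run the controller of Theorem~\ref{thm:main}, with a value of $T$ fixed below, until time $t_f+T$. Then use consecutive unit windows $J_0,J_1,\dots$. Let $x_j$ be the state at the start of $J_j$, and put $\hat x_0=x_g:=(g,0)$. On $J_j$, apply $u=\cL q_j$, where $q_j$ is the cubic joining the state $\hat x_j$ to $x_g$. At the end of $J_j$, choose a feature $i$ that was visible on a set $E\subseteq J_j$ of measure at least $1/N$. Among the solutions of $\cL\hat p=u$ on $J_j$, minimize $\int_E|b_i\times(\hat p-h_i)|^2$, adding $\int_E|\dot{\hat p}-v_m|^2$ in the cross-track case. Let $\hat x_{j+1}$ be the terminal state of the minimizer.

Since $\cL(p-q_j)=w$, linearity gives
\begin{align}
\sup_{J_j}\big(|p-g|+|u+Kg|\big)&\le C\big(|x_j-x_g|+|x_j-\hat x_j|+d\big),\label{eq:h1}\\
|x_{j+1}-x_g|&\le C\big(|x_j-\hat x_j|+d\big).\label{eq:h2}
\end{align}
The undisturbed solution from $x_j$ is within $O(d)$ of $p$ in position and velocity, so its $L^2$ residual is $O(\eps+\Lambda)$. The residual of the minimizer is no larger, and the difference of the two solves $\cL f=0$. Hence, if $|p-g|\le\chi$ on $J_j$,
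\begin{equation}\label{eq:h3}
|x_{j+1}-\hat x_{j+1}|\le C(\eps+\Lambda).
\end{equation}
The constants in \eqref{eq:h1}--\eqref{eq:h3} do not depend on $j$ or $T$, and $|x_0-\hat x_0|=|x_0-x_g|\le CT$. Therefore, if $|p-g|\le\chi$ on all earlier unit windows, the left side of \eqref{eq:h1} is at most $C'(T+\eps+\Lambda)$, with $C'$ independent of $j$ and $T$. Fix $T\le T_0$ and then $\delta_*\le\min\{\chi,d_0\}$ so small that this quantity is at most $\min\{\chi,1\}$ and $\Delta\le T^2$. By induction, $|p-g|\le\chi$ and $|u|\le4$ on every $J_j$, so the controller is safe. For $j\ge2$, \eqref{eq:h1}--\eqref{eq:h3} give $|p-g|\le C(\eps+\Lambda)$ on $J_j$.
\end{proof}

\begin{remark}
The lower bound uses a visibility pattern in which a single feature eventually remains. It is not claimed when several well-separated features are guaranteed to stay in view. For partly unknown feature positions and $\Lambda<\sqrt\eps$, the upper bound proved here is $C\Delta$, and its sharpness is left open.
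\end{remark}

\section{Conclusion}
Under Assumptions~\ref{as:thrust}--\ref{as:noise}, a rotating thrust and a stored feature map replace the excitation and dwell-time conditions of \cite{Ogri}. With exact data, a deputy that has only a camera can safely reach its goal from precisely those states from which a fully informed deputy can remain safe. With small errors, safety persists on compact sets of such states. For surveyed features, the best worst-case accuracy has the order given in \eqref{eq:opt}.

The constants come partly from compactness arguments. They depend on the number of features and on the initial set, and they have not been evaluated, so no noise tolerance is claimed for a particular vehicle. The controller also does not minimize fuel or the quadratic cost used in \cite{Ogri}. Numerical constants, fuel budgets, eclipses, and a tumbling chief are natural subjects for further work.

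\end{document}
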